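\documentclass[preprint,12pt]{elsarticle}
\biboptions{sort&compress}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\meanv}[1]{\left\langle#1\right\rangle}
\newcommand{\hx}{\hat\xi}
\newcommand{\hu}{\hat u}
\newcommand{\hth}{\hat\theta}
\newcommand{\hla}{\hat\lambda}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the triple point for teacher-student
Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Restricted Boltzmann Machine trained on the output of another one needs a
minimum number of examples before it can generalize. For priors interpolating
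between binary and Gaussian, Manzan and Tantari identified this critical size
with a triple point of the phase diagram and found that it depends on the teacher
alone. Their argument combines a replica computation, a continuity assumption and
a numerical solution of eight saddle point equations.

We give a direct proof, for all values of the five prior parameters, in which no
free energy formula has to be derived. Both transition lines come from one fact:
if $X,Y$ are independent and sub-Gaussian with unit variance proxy, then
$\E e^{\gamma|XY|}<\infty$ for $\gamma<1$.
\end{abstract}

\begin{highlights}
\item The triple point and the two paramagnetic boundaries are obtained without
the replica trick.
\item Below the critical size no estimator is correlated with the teacher.
\item Above it, every choice of student priors learns in an explicit range of
temperatures.
\item The spin glass transition follows from the retrieval transition by letting
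the student act as a teacher.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A Restricted Boltzmann Machine (RBM) with visible units $s\in\mathbb R^N$, one
hidden unit $\tau$ and a weight vector, or pattern, $\xi\in\mathbb R^N$ produces
examples with law
\begin{equation}\label{eq:rbm}
 P(ds|\xi)=\ell_\xi(s)P(ds),\qquad
 \ell_\xi(s)=z(\xi)^{-1}\,\E_\tau\exp\Big(\sqrt{\beta/N}\;\tau\,\xi\cdot s\Big).
\end{equation}
Here $P(ds)$ is the visible prior, $\beta=1/T$, and $z(\xi)$ is a normalization.
The \textit{direct problem} concerns machines whose weights are given. Its
dependence on the priors was worked out with replicas in \cite{BGST17,BGST18}, and
its high temperature phase was treated rigorously in \cite{CL} by a multigraph
expansion.

In the \textit{inverse problem} a student machine infers the pattern of a teacher
from examples \cite{BGST17,ACMT}. Manzan and Tantari \cite{MT} allowed the two
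machines to have different priors and temperatures. Their main result is that the
paramagnetic (P), spin glass (SG) and signal retrieval (sR) phases meet at an
explicit triple point, whose abscissa does not depend on the student and is the
smallest dataset size that permits learning. They compute the replica symmetric
free energy and linearize its saddle point equations, assuming the transitions to
be continuous. The minimality of the critical size is read from numerical phase
diagrams.

We know of no earlier rigorous proof, although neighbouring models are well
understood. For the Bayes optimal spiked rectangular model with Gaussian noise, the
free energy is found in \cite{Mio}. The likelihood ratio is analyzed in
\cite{EJ,CL}, and the link with RBM training in \cite{XKZ}. Mismatched inference is
solved through Parisi formulas for symmetric matrices \cite{CCM,GKKZ}, where a
triple point also occurs, and through spherical integrals for spherical students
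\cite{Fu}. Bipartite models with Mattis terms, and general non-convex models, are
treated by Hamilton--Jacobi methods in \cite{CI,CHI}.

In this paper we avoid computing the free energy. To locate the triple point it is
enough to know its \emph{sign}, and this follows from one upper and one lower bound.
Several of the ideas are borrowed. Conditioned moments for sub-Gaussian spikes come
from \cite{BMVVX,PWBM}. The quadratic tilt of the hidden prior and the decoupling
step in Lemma~\ref{lem:xy} also appear in \cite{CL}. The lower bound adapts the
quadratic coupling of Guerra and Toninelli \cite{GT,Car}, with the integration by
parts of \cite{CH}. Comparing planted and unplanted models at exponential scale is
the planting method \cite{AC}. Restricting the first moment to typical local fields,
as in \ref{app:B}, is in the spirit of \cite{Bol}. Only textbook inequalities are
used without proof.

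Section~\ref{sec:frame} defines the model and states the theorem.
Section~\ref{sec:free} gives the two bounds and deduces the paramagnetic phase.
Sections~\ref{sec:bayes} and~\ref{sec:mis} treat the Bayes optimal and the
mismatched settings. Two computations are placed in the appendices.

\section{The teacher-student problem}\label{sec:frame}

For $\Omega\in[0,1]$ let $P_\Omega$ be the law of
$\sqrt\Omega\,g+\sqrt{1-\Omega}\,\epsilon$, with $g$ standard Gaussian and
$\epsilon$ an independent uniform sign. Each variable
$x\in\{s,\xi,\tau,\hx,\hat\tau\}$ has a product prior with marginal $P_{\Omega_x}$.
Hats refer to the teacher. As in \cite{MT}, each machine has one hidden unit. The
teacher draws $\hx$ and then $M=\lfloor\alpha N\rfloor$ independent examples from
its version of (\ref{eq:rbm}). These form the columns of a matrix $S$, and we call
$\alpha$ the load. The student samples from the posterior
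\begin{equation}\label{eq:post}
 P(d\xi|S)=Z^{-1}P(d\xi)\prod_{a=1}^M\ell_\xi(s^a),
\end{equation}
whose average is written $\meanv{\cdot}$. We assume $\hat\beta\Omega_{\hat\tau}<1$
and $\beta\Omega_\tau<1$. This is the range in which the transition lines are
defined, through
\begin{equation}\label{eq:lambda}
 d_\tau=\frac{\E\,\tau^2e^{\beta\tau^2/2}}{\E\,e^{\beta\tau^2/2}}
 =\frac{1-\beta\Omega_\tau^2}{(1-\beta\Omega_\tau)^2},\qquad
 \lambda=\beta d_\tau,\qquad \hla=\hat\beta d_{\hat\tau}.
\end{equation}
If $z(\xi)=\infty$ we set $\ell_\xi=0$. The teacher's pattern is conditioned to have
a finite normalization, an event whose probability tends to one.

Let $Q(x,y)=x\cdot y/N$ and let $\xi^1,\xi^2$ be independent posterior samples. We
write $m=0$ if $Q(\hx,\xi^1)\to0$ in probability. We write $q=0$ if
$Q(\xi^1,\xi^2)\to0$ in probability, and $q\ne0$ otherwise. The student
\textit{learns} if $|Q(\hx,\xi^1)|\ge c$ with probability tending to one (w.h.p.).
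Throughout, $N$ is large, and $c,C$ are positive constants, independent of $N$, that
may change from line to line.

\begin{theorem}\label{thm}
Let the five prior parameters be arbitrary and put $\alpha_c=1/\hla^2$.
\begin{itemize}
\item[(a)] \emph{Critical size.} If $\alpha<\alpha_c$, the cosine of the angle
between $\hx$ and any estimator built from $S$, randomized or not, tends to zero in
probability. This covers every student at every temperature. If $\alpha>\alpha_c$,
the student with the teacher's parameters learns.
\item[(b)] \emph{P phase.} If $\alpha\lambda^2<1$ and $\alpha\lambda\hla<1$, then
$m=q=0$. Moreover $N^{-1}\log Z\to0$ and $Q(\xi^1,\xi^1)\to1$ in probability.
\item[(c)] \emph{SG phase.} If $1/\lambda^2<\alpha<\alpha_c$, then $m=0$ and
$Z\le e^{-cN}$ w.h.p. Moreover $q\ne0$ for a set of loads of positive measure in
$(1/\lambda^2,\alpha)$, however close $\alpha$ is to $1/\lambda^2$.
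\item[(d)] \emph{sR phase.} If $1/(\lambda\hla)<\alpha<1/\lambda^2$, then
$Z\ge e^{cN}$ w.h.p., the student learns, and $q\ne0$.
\end{itemize}
Hence the P-SG transition lies at $\alpha\beta^2d_\tau^2=1$ for $\alpha<\alpha_c$,
the P-sR transition lies at $\alpha\beta\hat\beta d_\tau d_{\hat\tau}=1$ for
$\alpha>\alpha_c$, and the three phases meet at
\begin{equation}\label{eq:triple}
 (\alpha_c,T_c)=\left(\frac1{\hat\beta^2d_{\hat\tau}^2}\,,\
 \frac{d_\tau}{\hat\beta d_{\hat\tau}}\right).
\end{equation}
\end{theorem}

\section{Free energy bounds and the paramagnetic phase}\label{sec:free}

We write $\cdot$ and $|\cdot|$ for the entrywise scalar product and the Euclidean
norm, also for matrices. A variable $X$ is $\sigma^2$-sub-Gaussian if
$\E e^{t(X-\E X)}\le e^{\sigma^2t^2/2}$ for all $t$. Both transition lines come from
the following inequality.

\begin{lemma}\label{lem:xy}
Let $X$ be $1$-sub-Gaussian with mean $a$. Given $X$, let $Y$ be $1$-sub-Gaussian
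with constant mean $b$. For $0\le\gamma<1$,
\[
 \E e^{\gamma|XY|}\le\frac1{1-\gamma}\exp\frac{a^2+b^2}{2(1-\gamma)}.
\]
\end{lemma}
\begin{proof}
Use $2|XY|\le X^2+Y^2$. With $g$ standard Gaussian,
\[
 \E e^{\gamma X^2/2}=\E e^{\sqrt\gamma gX}\le\E e^{\sqrt\gamma ga+\gamma g^2/2}
 =(1-\gamma)^{-1/2}e^{\gamma a^2/2(1-\gamma)},
\]
and likewise for $Y$ given $X$.
\end{proof}

\subsection{The priors}

The log-Laplace transform of $ag+b\epsilon$ is $a^2t^2/2+\log\cosh bt$, whose second
derivative is at most the variance $a^2+b^2$. So this law and all its exponential
tilts are $(a^2+b^2)$-sub-Gaussian. For the log-Laplace transform $\kappa$ of
$P_{\Omega_s}$ we have, more precisely,
\begin{equation}\label{eq:kappa}
 0\le1-\kappa''(t)\le\min(1,|t|).
\end{equation}
Let $\mu$ be the law of $u=\sqrt\beta\,\tau$. For $d\beta\Omega_\tau<1$ put
$\zeta(d)=\int e^{du^2/2}\mu(du)$ and $\mu_d=e^{du^2/2}\mu/\zeta(d)$. Completing the
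square shows that $\mu_d$ is again the law of some $ag+b\epsilon$, with variance
\begin{equation}\label{eq:v}
 v(d)=a^2+b^2,\qquad a^2=\frac{\beta\Omega_\tau}{1-d\beta\Omega_\tau},\qquad
 b^2=\frac{\beta(1-\Omega_\tau)}{(1-d\beta\Omega_\tau)^2}.
\end{equation}
In particular $v(1)=\lambda$.

From now on $d=|\xi|^2/N$. In the machine with pattern $\xi$, the variable $u$ has law
\[
 \nu_\xi=z(\xi)^{-1}e^{\psi_\xi(u)}\mu,\qquad
 \psi_\xi(u)=\sum_i\kappa(\xi_iu/\sqrt N)\in[0,du^2/2],
\]
so that $1\le z(\xi)\le\zeta(d)$. By (\ref{eq:kappa}), the density of $\nu_\xi$ with
respect to $\mu_d$ is even and nonincreasing in $|u|$. Such a reweighting can only
lower the mean of $\cosh tu$. Hence $\nu_\xi$ \emph{is centered and
$v(d)$-sub-Gaussian}.

Let $\Pi(d\xi,du)=P(d\xi)\,\nu_\xi^{\otimes M}(du)$, restricted to $z(\xi)<\infty$,
and let $\Pi_*=P\otimes\mu_1^{\otimes M}$. Call a set of configurations $(\xi,u)$
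\textit{rare} if its $\Pi$-measure is at most $e^{-cN}$. Write $x^K$ for the vector
$x$ with all entries of modulus above $K$ replaced by zero.

\begin{lemma}\label{lem:typ}
For every $\delta>0$ there is $K$ such that the complement of
\[
 G_\delta=\Big\{\tfrac{|\xi|^2}N,\ \tfrac{|\xi^K|^2}N,\ \tfrac{|u|^2}{\lambda M},\
 \tfrac{|u^K|^2}{\lambda M}\in[1-\delta,1+\delta]\Big\}
\]
is rare.
\end{lemma}
\begin{proof}
Chernoff's bound gives $\Pi_*(G_\delta^c)\le e^{-cN}$. It also shows that, off a rare
set, $\xi$ obeys the first two conditions with any smaller $\delta'$ and a larger $K$.
For such $\xi$ we have $\psi_\xi(u)\ge(1-\delta'-o(1))u^2/2$ at fixed $u$, so
$z(\xi)\ge\zeta(1-\delta')-o(1)$ by Fatou's lemma. Thus
\[
 \int(d\nu_\xi/d\mu_1)^2\,d\mu_1\le\zeta(1)\zeta(1+2\delta')/z(\xi)^2\le e^{C\delta'}.
\]
By Cauchy--Schwarz these $\xi$ contribute at most
$e^{C\delta'M}\Pi_*(G_\delta^c)^{1/2}$. Take $\delta'$ small.
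\end{proof}

\subsection{The partition function as a likelihood ratio}

Let $\PP_0$ be the law of a matrix $S$ with i.i.d.\ entries drawn from
$P_{\Omega_s}$. For a matrix $\theta$ put
$L_\theta=\exp(\theta\cdot S-\sum_{ia}\kappa(\theta_{ia}))$ and
$\PP_\theta=L_\theta\PP_0$. Under $\PP_\theta$ the entries are independent and
$1$-sub-Gaussian, with means $\kappa'(\theta_{ia})$ and variances
$\kappa''(\theta_{ia})$. With $\theta=\xi u^\top/\sqrt N$, define
\[
 Z(A)=\int_AL_\theta\,d\Pi
 =\int_Az(\xi)^{-M}e^{\theta\cdot S}P(d\xi)\mu^{\otimes M}(du).
\]
This measure has total mass $Z$, and its normalized $\xi$-marginal is
(\ref{eq:post}). Note that $\E_0Z(A)=\Pi(A)$. Call $A$ \textit{negligible} if
$Z(A)\le e^{-cN}$ w.h.p.

Given the teacher's variables $(\hx,\hu)$, the data have law $\PP_{\hth}$ with
$\hth=\hx\hu^\top/\sqrt N$. By Lemma~\ref{lem:typ} and sub-Gaussianity, w.h.p.
\begin{equation}\label{eq:teacher}
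 |\hx|^2\sim N,\qquad|\hu|^2\sim\hla M,\qquad
 \|\hx\|_\infty,\|\hu\|_\infty\le\log N,\qquad \textstyle\sum_i\hx_i^4\le4N.
\end{equation}
Unless stated otherwise, $\E_{\hth}$ refers to such a teacher.

Since $\kappa(x+y)-\kappa(x)-\kappa(y)=\int_0^x\!\int_0^y\kappa''(a+b)\,db\,da$,
Eq.~(\ref{eq:kappa}) gives, for any two matrices,
\begin{equation}\label{eq:kernel}
 \big|\log\E_0[L_\theta L_{\theta'}]-\theta\cdot\theta'\big|
 \le\sum_{ia}|\theta_{ia}\theta'_{ia}|\min\big(1,|\theta_{ia}|+|\theta'_{ia}|\big).
\end{equation}
For $\theta'=\hth$ the right side is at most
$\|\hth\|_\infty(|\theta|^2+|\theta||\hth|)$. Therefore
\begin{equation}\label{eq:first}
 \E_{\hth}L_\theta=e^{\theta\cdot\hth+o(N)}\qquad\text{uniformly in }|\theta|^2\le CN.
\end{equation}

Configurations of large norm can be discarded: for every $C_0$ there is $R$ such that
\begin{equation}\label{eq:ball}
 Z(B^c)\le e^{-C_0N}\ \text{ w.h.p.},\qquad B=\{|\xi|^2+|u|^2\le RN\}.
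\end{equation}
Indeed, an $N\times M$ matrix with independent centered $1$-sub-Gaussian entries has
operator norm $O(\sqrt N)$ w.h.p.\ \cite[Theorem 4.4.5]{Ver}, and
$|\E_{\hth}S|\le|\hth|$. So $\|S\|_{\rm op}\le C\sqrt N$ w.h.p. On this event
$L_{\hth}\le e^{CN}$, so the expected weight of $\{d>R_1\}$ there is at most
$e^{CN}P(d>R_1)\le e^{(C-R_1/4)N}$. For $d\le R_1$ use $z\ge1$,
$\theta\cdot S\le C\sqrt{R_1N}|u|$ and
$\int e^{|u|^2/4\beta}d\mu^{\otimes M}\le2^{M/2}$, and take $R\gg R_1\gg C_0$.

Finally, for a set $A$ on which $d$ is bounded put
$\Gamma_A=N^{-1}\meanv{\xi\xi^\top\one_A}$. For every vector $w$,
\begin{equation}\label{eq:gamma}
 \meanv{(w\cdot\xi)^2\one_A}\le N|w|^2|\Gamma_A|,\qquad
 |\Gamma_A|^2=\meanv{Q(\xi^1,\xi^2)^2\one_{A\times A}}.
\end{equation}
Thus $q=0$ implies $\E|\Gamma_A|\to0$.

\subsection{The two bounds}

Let $D=\{d\le1+\eta\}$ and $\lambda_+=v(1+\eta)$. We take $\eta>0$ so small that the
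strict inequalities assumed for $\lambda$ also hold for $\lambda_+$. Fix
$\theta'=\xi'u'^\top/\sqrt N$. On $D$ we can write $\theta\cdot\theta'=\gamma XY$ with
\begin{equation}\label{eq:XY}
 X=\frac{\xi\cdot\xi'}{|\xi'|},\qquad Y=\frac{u\cdot u'}{\sqrt{\lambda_+}\,|u'|},\qquad
 \gamma^2=\frac{\lambda_+|\theta'|^2}N.
\end{equation}
If we set $Y=0$ off $D$, Lemma~\ref{lem:xy} applies with $a=b=0$. Suppose that
$\gamma\le\gamma_0<1$. Using the lemma with a slightly larger $\gamma$, and then
H\"older's inequality, we get for every $A$
\begin{equation}\label{eq:key}
 \int_{A\cap D}e^{\theta\cdot\theta'}d\Pi\le C\,\Pi(A)^c,
\end{equation}
with $c,C$ depending only on $\gamma_0$. When $\theta'$ is the teacher,
$\gamma^2\approx\alpha\lambda\hla$. When it is a second copy of the student,
$\gamma^2\approx\alpha\lambda^2$. These are the two transition lines.

\begin{proposition}\label{prop:up}
If $\alpha\lambda\hla<1$, then $Z\le e^{o(N)}$ w.h.p.\ and every rare set is
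negligible. The set may depend on $(\hx,\hu)$.
\end{proposition}
\begin{proof}
By (\ref{eq:first}) and (\ref{eq:key}),
$\E_{\hth}Z(A\cap B\cap D)\le e^{o(N)}\Pi(A)^c$. Apply Markov's inequality and
(\ref{eq:ball}). The remaining set $D^c$ is empty for binary weights, and is
negligible in general by \ref{app:B}.
\end{proof}

\begin{proposition}\label{prop:low}
Let $\alpha\lambda^2<1$ and fix $K$. Let $S\sim\PP_{\hth}$, where $\hx,\hu$ are any
vectors with $|\hth|^2\le KN$. Then $Z\ge e^{-o(N)}$ w.h.p. If also
\begin{equation}\label{eq:strong}
 \sqrt\lambda\,|\hx^K|\,|\hu^K|\ge(1+1/K)N,
\end{equation}
then $\PP_{\hth}(Z\le e^{cN})\le e^{-cN}$, uniformly in $\hx,\hu$.
\end{proposition}

When $\alpha\lambda\hla>1$, both conditions on $\hx,\hu$ hold on the teacher's set
$G_\delta$, for $\delta$ small and $K$ large. The proof, given in \ref{app:A}, tilts
the prior towards the teacher by an amount $\eps$. This costs $\eps^2N$ in entropy
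and gains about $\eps^2N(\alpha\lambda\hla)^{1/2}$ in energy. Lemma~\ref{lem:xy}
shows that the noise takes away only $O(\eps^4N)$.

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
By the two propositions, $N^{-1}\log Z\to0$ and rare sets have vanishing posterior
weight. So for every $\delta<\eta$ the posterior concentrates on
$G=G_\delta\cap\{|Q(\hx,\xi)|\le\delta\}$. This gives $m=0$ and $d\to1$.

For two configurations in $G$ write
$L_\theta L_{\theta'}=L_{\theta+\theta'}\,\E_0[L_\theta L_{\theta'}]$. By
(\ref{eq:first}), the first factor has mean at most $e^{C\delta N}$. The entries of
$\theta$ or $\theta'$ with modulus above $K^2/\sqrt N$ have squares summing to at most
$C\delta N$. So the error in (\ref{eq:kernel}) is at most $C\sqrt\delta N$, by
Cauchy--Schwarz. Now apply (\ref{eq:key}) to $A=\{|Q(\xi,\xi')|>\eps\}$, which has
$\Pi(A)\le2e^{-\eps^2N/4}$:
\[
 \E_{\hth}\Big[Z^2\meanv{\one_{G\times G}\one_{|Q(\xi^1,\xi^2)|>\eps}}\Big]
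 \le Ce^{(C\sqrt\delta-c\eps^2)N}.
\]
Here $c,C$ do not depend on the small number $\delta$. Taking $\delta\ll\eps^4$ and
using $Z\ge e^{-o(N)}$ gives $q=0$.
\end{proof}

\section{The critical size: Bayes optimal setting}\label{sec:bayes}

We first note a criterion valid for any student:
\begin{equation}\label{eq:learn}
 Z\ge e^{cN}\ \text{ w.h.p.}\quad\Longrightarrow\quad\text{the student learns.}
\end{equation}
Indeed, on $B\cap\{|Q(\hx,\xi)|\le\eps\}$ we have $\theta\cdot\hth\le C\eps N$. By
(\ref{eq:first}), this set has weight at most $e^{cN/2}$ w.h.p.\ when $\eps$ is
small. The set $B^c$ is covered by (\ref{eq:ball}).

Let $\hat Z$ be the partition function of the student with the teacher's parameters.
Up to a factor $1+o(1)$, it is the density of the data with respect to $\PP_0$. Given
$S$, the pattern $\hx$ is itself a sample from this student's posterior.

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
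If $\alpha<\alpha_c$, part (b) applies with $\lambda=\hla$ and gives $q=0$. For any
estimator $w$ of unit norm, (\ref{eq:gamma}) then yields
$N^{-1}\E[(w\cdot\hx)^2\one_D(\hx)]\le\E|\Gamma_D|\to0$.

If $\alpha>\alpha_c$, take an auxiliary student with
$1/(\alpha\hla)<\lambda'<1/\sqrt\alpha$. By Proposition~\ref{prop:low}, its partition
function satisfies $Z'\ge e^{cN}$ w.h.p. Since $\E[Z'/\hat Z]\le2\E_0Z'\le2$, we get
$\hat Z\ge e^{cN/2}$ w.h.p., and (\ref{eq:learn}) applies.
\end{proof}

Below $\alpha_c$ we also have $\hat Z\le e^{o(N)}$ w.h.p., so exponential estimates
pass from pure noise to the data. For $f=f(S)\ge0$, Markov's inequality on
$\{\hat Z\le e^{cN/4}\}$ gives
\begin{equation}\label{eq:transfer}
 \E_0f\le e^{-cN}\quad\Longrightarrow\quad f\le e^{-cN/2}\ \text{ w.h.p.}
\end{equation}

\section{The triple point: mismatched setting}\label{sec:mis}

\subsection{Onset of the spin glass phase}

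\begin{proof}[Proof of Theorem~\ref{thm}(c)]
On $D$ we have $\ell_\xi\ge1/\zeta(1+\eta)$. Hence $Z\ge e^{-CN}$, and by
(\ref{eq:ball}) the posterior concentrates on $B$. Part (a) now gives $m=0$.

\textit{The free energy.} We let the student act as a teacher. As
$\alpha\lambda^2>1$, there is an auxiliary machine with
$1/(\alpha\lambda)<\lambda'<1/\sqrt\alpha$. Let $Z'$ be its partition function and
$F=\{Z'\le e^{cN}\}$, with $c$ small. By Lemma~\ref{lem:typ} and
Proposition~\ref{prop:low},
\[
 \E_0\big[Z\one_F+\one_{F^c}\big]\le\int\PP_\theta(F)\,d\Pi+e^{-cN}\E_0Z'\le3e^{-cN}.
\]
By (\ref{eq:transfer}), w.h.p.\ $F$ holds and $Z$ is exponentially small.

\textit{The overlap.} We add the examples one at a time and show that $Z$ cannot
decay while $q=0$. Let $Z_k$ and $\meanv\cdot_k$ refer to the first $k$ examples, so
that $Z_0=1$ and $r_k=Z_{k+1}/Z_k=\meanv{\ell_\xi(s^{k+1})}_k$. Apply
(\ref{eq:transfer}) to $\sum_{k\le M}Z_k(D^c)$. For a small $c$ we then have, w.h.p.,
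$Z_M\le e^{-cN}$ and $\max_kZ_k(D^c)\le e^{-2cN}$. In that case the event
$F_k=\{\meanv{\one_{D^c}}_k\le e^{-cN}\}$ holds until $Z_k$ first drops to $e^{-cN}$.
Hence, w.h.p.,
\[
 \sum_{k<M}J_k\ge cN,\qquad J_k=\one_{F_k}\max(0,-\log r_k)\le\log\big(2\zeta(1+\eta)\big).
\]
By dominated convergence, $\E J_{\lfloor\alpha'N\rfloor}\not\to0$ for a set of loads
$\alpha'<\alpha$ of positive measure. We claim that $q\ne0$ at each of them. By (b)
they then satisfy $\alpha'\ge1/\lambda^2$, which ends the proof.

Suppose that $q=0$ at $\alpha'$. Put $k=\lfloor\alpha'N\rfloor$ and condition on the
first $k$ examples, assuming $F_k$. Let $\omega$ be the joint law of
$\xi\sim\meanv\cdot_k$ and a scalar $u\sim\nu_\xi$, restricted to
$D\cap\{|u|\le K\}$. With $\vartheta=u\xi/\sqrt N$,
\[
 r_k\ge r:=\int L_\vartheta(s^{k+1})\,d\omega.
\]
If $s^{k+1}$ is pure noise, $r$ has mean at least $1-e^{-cN}-\lambda_+/K^2$. By
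(\ref{eq:kernel}) for one column and Cauchy--Schwarz, its variance is
\begin{align*}
 \iint\big(\E_0[L_\vartheta L_{\vartheta'}]-1\big)d\omega\,d\omega
 &\le C_K\Big\langle\one_{D\times D}\Big(|Q(\xi^1,\xi^2)|
 +\frac1N\Big(\sum_i(\xi_i^1\xi_i^2)^2\Big)^{1/2}\Big)\Big\rangle_k\\
 &\le2C_K|\Gamma_D|,
\end{align*}
which tends to zero in probability. Given also the teacher, the true law of $s^{k+1}$
has density $L_{\hat\vartheta}$, where $\hat\vartheta=\hu_{k+1}\hx/\sqrt N$. The
quantity $\E_0L_{\hat\vartheta}^2\le e^{2|\hat\vartheta|^2}$ is bounded in
probability, so $r$ concentrates at the same value under the true law. As $K$ is
arbitrary, $J_k\to0$ in probability, and hence in mean. This proves the claim.
\end{proof}

\subsection{Onset of the retrieval phase}

\begin{proof}[Proof of Theorem~\ref{thm}(d) and of (\ref{eq:triple})]
Proposition~\ref{prop:low} gives $Z\ge e^{cN}$ w.h.p., so the student learns by
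(\ref{eq:learn}). Then (\ref{eq:gamma}), with $w=\hx$ and $A=B$, gives $q\ne0$.

By (\ref{eq:v}), $\lambda$ increases continuously from $0$ to $\infty$ as $T$ decreases
from $\infty$ to $\Omega_\tau$. Fix $\alpha$ and cool the student. By (b) it stays
paramagnetic until $\lambda$ reaches $\min\{1/\sqrt\alpha,\,1/(\alpha\hla)\}$. For
$\alpha<\alpha_c$ the first value is the smaller one, and the student enters region
(c). For $\alpha>\alpha_c$ the second is smaller, and it enters region (d). The
closures of the three regions meet at $\alpha=\alpha_c$, $\lambda=\hla$, which is
(\ref{eq:triple}).
\end{proof}

In all three regions the overlap with a given example, called $p$ in \cite{MT},
vanishes. Indeed, the examples are exchangeable, and
$\sum_aQ(\xi,s^a)^2\le\|S\|_{\rm op}^2|\xi|^2/N^2=O(1)$ w.h.p.

\subsection{How the priors move the triple point}

The priors enter the thresholds only through
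$\lambda=(T-\Omega_\tau^2)/(T-\Omega_\tau)^2$ and $\hla$. So $\Omega_s$, $\Omega_\xi$
and $\Omega_{\hx}$ play no role. Solving $\lambda=\hla$ gives
\[
 T_c=\Omega_\tau+\frac{1+\sqrt{1+4\hla\,\Omega_\tau(1-\Omega_\tau)}}{2\hla}.
\]
Since $\lambda$ increases with $\beta$ and $\Omega_\tau$, a more Gaussian hidden unit in
the student raises $T_c$ and leaves $\alpha_c$ unchanged. A colder teacher, or one with
a more Gaussian hidden unit, lowers both. At $\hat\beta=0.8$ we find $\alpha_c=25/16$
for $\Omega_{\hat\tau}=0$ and $\alpha_c=1/16$ for $\Omega_{\hat\tau}=1$, in agreement
with the diagrams of \cite{MT}.

\section{Conclusions}

We have proved the triple point of \cite{MT}, the two lines that define it and the
minimality of $\alpha_c$, directly for the posterior and for the whole family of
priors. The priors are tractable because they remain sub-Gaussian, with their own
variance, after a quadratic tilt.

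The argument neither uses nor establishes the replica symmetric expression for the free
energy outside the paramagnetic phase, which \cite{MT} presents as an approximation. It
does not describe the low temperature boundaries drawn there numerically, nor the example
retrieval and perfect retrieval regimes, which lie away from the triple point. In the
spin glass region the bound on $Z$ holds at every load, while $q\ne0$ is proved on sets
of positive measure arbitrarily near the line. This is what locates the transition.

\appendix

\section{Proof of the lower bound}\label{app:A}

We prove Proposition~\ref{prop:low}. Here $\E=\E_{\hth}$, and constants do not depend
on $\eps$, $\hx$ or $\hu$.

\subsubsection*{Tilting the prior}

Under (\ref{eq:strong}), let $x$ and $y$ be the positive multiples of $\hx^K$ and
$\hu^K$ with $|x|^2=\lambda|y|^2=N$. Their entries are bounded, because
(\ref{eq:strong}) forces $|\hx^K|,|\hu^K|\ge c\sqrt N$. For small $\eps>0$ define the
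product probability measure
\[
 \pi\propto e^{\eps(x\cdot\xi+y\cdot u)}\,\Pi_*.
\]
For the first assertion of the proposition, take instead $\eps=0$ throughout.

The priors are symmetric, so the means under $\pi$ are
$\bar\xi_i=\eps x_i(1+O(\eps^2))$ and $\bar u_a=\eps\lambda y_a(1+O(\eps^2))$. The
second moments are $1+O(\eps^2)$ and $\lambda+O(\eps^2)$. Where $x_iy_a\ne0$ we have
$\E S_{ia}=\hth_{ia}(1+o(1))$. Hence
\begin{align*}
 \int\log\frac{d\pi}{d\Pi_*}\,d\pi&=\eps^2N+O(\eps^4N),\\
 \int\theta\cdot\E S\,d\pi&=\eps^2\sqrt\lambda\,|\hx^K||\hu^K|\,\big(1+O(\eps^2)+o(1)\big).
\end{align*}
Both integrands have variance $O(N)$ under $\pi$, the second because $|\E S|^2\le KN$.
So do $|\xi|^2$, $|u|^2$, $\xi\cdot\bar\xi$ and $u\cdot\bar u$. Let $U$ be the set where
these six quantities are within $N^{2/3}$ of their means and
$\|\xi\|_\infty,\|u\|_\infty\le\log N$. Then $\pi(U)\to1$. Write
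$\pi_U=\pi(\cdot\,|U)$.

Since $|\theta|^2=d|u|^2$, we have
$Z=\int e^{\theta\cdot S-|\theta|^2/2+\Delta}\,d\Pi_*$, where on $U$
\[
 \Delta=\frac{d-1}2|u|^2-M\log\frac{z(\xi)}{\zeta(1)}
 \ge\frac{d-1}2\big(|u|^2-\lambda M\big)-CM(d-1)^2\ge-C\eps^4N-o(N).
\]
We used $z(\xi)\le\zeta(d)$ and $(\log\zeta)'(1)=\lambda/2$. Put $W=S-\E S$. Restricting
the integral to $U$ gives
\begin{equation}\label{eq:tilt}
 \log Z\ge\log Y_1+\Big(\frac{\eps^2}K-C\eps^4\Big)N-o(N),\qquad
 Y_t=\int e^{t\theta\cdot W-t^2|\theta|^2/2}\,d\pi_U.
\end{equation}

\subsubsection*{The cost of the noise}

Choose $c_0>0$ with $(1+c_0)\sqrt\alpha\,\lambda<1$. Fix $(\xi',u')\in U$ and use
(\ref{eq:XY}) with $\lambda$ in place of $\lambda_+$. Under $\pi$, the variables $X,Y$ are
independent and $1$-sub-Gaussian. Their means are $O(\eps^2\sqrt N)+o(\sqrt N)$, and
$\gamma=\sqrt\alpha\,\lambda+O(\eps^2)+o(1)$. Lemma~\ref{lem:xy} gives
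\[
 \Lambda:=\log\iint e^{(1+c_0)|\theta\cdot\theta'|}\,d\pi_U\,d\pi_U\le C\eps^4N+o(N).
\]
For $t\in[0,1]$ let $\varphi(t)=-\E\log Y_t$, and let $\meanv\cdot_t$ be the Gibbs average
associated with $Y_t$. Taylor's formula gives
\[
 \E[W_{ia}f(W_{ia})]=\kappa''(\hth_{ia})\,\E f'(W_{ia})+O(\|f''\|_\infty).
\]
Apply this to $f=\meanv{\theta_{ia}}_t$ and sum over $i,a$. On $U$ we have
$\|\theta\|_\infty\le N^{-1/2}\log^2N$, and (\ref{eq:kappa}) gives
$\sum_{ia}(1-\kappa''(\hth_{ia}))=O(N^{3/2})$. So the errors add up to $o(N)$, and
\[
 \varphi'(t)=\E\meanv{t|\theta|^2-\theta\cdot W}_t=t\,\E\meanv{\theta\cdot\theta'}_t+o(N).
\]
By Jensen's inequality, used twice, and the sub-Gaussianity of $W$,
\[
 c_0\,\E\meanv{|\theta\cdot\theta'|}_t
 \le2\varphi(t)+\log\E\Big[Y_t^2\big\langle e^{c_0|\theta\cdot\theta'|}\big\rangle_t\Big]
 \le2\varphi(t)+\Lambda.
\]
Since $\varphi(0)=0$, Gronwall's lemma yields $\E\log Y_1\ge-C\eps^4N-o(N)$.

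A convex $L$-Lipschitz function of independent unit-variance Gaussians and possibly
biased signs deviates from its mean by more than $t$ with probability at most
$Ce^{-ct^2/L^2}$. This is Gaussian concentration followed by Talagrand's inequality
\cite[Chapters 5 and 7]{BLM}. It applies to $\log Y_1$ with $L^2=O(N)$. Inserting this in
(\ref{eq:tilt}) proves the first assertion for $\eps=0$, and the second for a small fixed
$\eps>0$. \qed

\section{Self-regularization of continuous weights}\label{app:B}

We show that $D^c$ is negligible when $\rho:=\alpha\hla<1/\lambda$. This step is needed
only to exclude a discontinuous transition before the P-sR line, a possibility that
\cite{MT} sets aside by assumption. (Below $\alpha_c$ it can be bypassed: a Bayes optimal
sample has the law of $\hx$, so $\hat Z\le2\hat Z(D)$ w.h.p., and (\ref{eq:transfer})
then applies to $f=Z(D^c)$.)

Put $n=\hu/|\hu|$ and $t=u\cdot n/\sqrt N$, which is bounded on $B$. By compactness, it
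suffices to find around each $t_0$ an open interval $I$ such that
$A=B\cap D^c\cap\{t\in I\}$ is negligible. For $t_0=0$ this follows from
(\ref{eq:first}), since $\theta\cdot\hth\le C|t|N$ and $D^c$ is rare.

For $t_0\ne0$ choose $b$ slightly below $\min(1,1/|t_0|)$. Then $\gamma=b^2t_0^2<1$ and
\begin{equation}\label{eq:gap}
 (1-\gamma)b^2\rho+\gamma/\lambda>\rho.
\end{equation}
Take $I$ so small that $t^2\ge\gamma$ on it. Differentiating (\ref{eq:v}) gives
$v'\le v^2$. Hence $1/v(d)\ge1/\lambda+1-d$ for $d\ge1$, where $1/v=0$ beyond the pole of
$v$. The sub-Gaussian tail bound therefore gives, for $\xi\notin D$,
\begin{equation}\label{eq:tail}
 \nu_\xi^{\otimes M}(t\in I)\le e^{-N\gamma/2v(d)}
 \le e^{\gamma|\xi|^2/2-N\gamma(1+1/\lambda)/2}.
\end{equation}

Let $h=bSn+\sqrt{1-b^2}\,\bm g$, with $\bm g$ an independent standard Gaussian vector. Put
$y=b\sqrt\rho\,\hx$ and $H=y\cdot h-\gamma|h|^2/2$. Under $\PP_{\hth}$ the $h_i$ are
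independent and $1$-sub-Gaussian, with means $y_i(1+o(1))$. By Chebyshev's inequality, for
any $\delta>0$ the event
\[
 F=\Big\{\log L_{\hth}\le\big(\tfrac\rho2+\delta\big)N,\quad
 H\ge\big(b^2\rho-\tfrac\gamma2(1+b^2\rho)-\delta\big)N\Big\}
\]
holds w.h.p. Exchanging teacher and student,
\begin{equation}\label{eq:swap}
 \E_{\hth}[Z(A)\one_F]=\int_A\E_\theta[L_{\hth}\one_F]\,d\Pi
 \le e^{N(\frac\rho2-b^2\rho+\frac\gamma2(1+b^2\rho)+2\delta)}\int_A\E_\theta e^H\,d\Pi.
\end{equation}

Under $\PP_\theta$ the $h_i$ are independent, and the law of $h_i$ depends only on $\xi_i$
and $u$. Let $\phi(\xi_i,w)$ be the supremum of $\E_\theta e^{wh_i-\gamma h_i^2/2}$ over all
$u$ with $|u|^2\le RN$ and $t\in I$. Put $\Phi(w)=\E[e^{\gamma x^2/2}\phi(x,w)]$, where
$x\sim P_{\Omega_\xi}$. Note that $\phi\le e^{w^2/2\gamma}$, so
$\Phi(w)\le(1-\gamma)^{-1/2}e^{w^2/2\gamma}$. By (\ref{eq:tail}),
\begin{equation}\label{eq:prod}
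 \int_A\E_\theta e^H\,d\Pi\le e^{-N\gamma(1+1/\lambda)/2}\prod_i\Phi(y_i).
\end{equation}
Since $\|n\|_\infty\to0$, Eq.~(\ref{eq:kernel}) for one row gives
$\log\E_\theta e^{rh_i}=rbt\xi_i+r^2/2+o(1)$ at fixed $r$ and $\xi_i$, uniformly in $u$. So
$h_i$ is asymptotically Gaussian, with mean $bt\xi_i$ and unit variance. Let $N\to\infty$
and let $I$ shrink to $t_0$. Dominated convergence and a shift of the Gaussian variable $g$
give
\[
 \Phi(w)\to\E\,e^{\gamma x^2/2+w(g+bt_0x)-\gamma(g+bt_0x)^2/2}
 =\E\,e^{wg-\gamma g^2/2+bt_0xg}\le e^{w^2/2}.
\]
The convergence is locally uniform in $w$, by equicontinuity. As $\sum_iy_i^4=O(N)$, it
follows that $\sum_i\log\Phi(y_i)\le(b^2\rho/2+\delta)N$ for $I$ small and $N$ large.
Together with (\ref{eq:swap}) and (\ref{eq:prod}), this yields
\[
 \frac1N\log\E_{\hth}[Z(A)\one_F]\le
 \frac12\Big(\rho-(1-\gamma)b^2\rho-\frac\gamma\lambda\Big)+3\delta.
\]
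By (\ref{eq:gap}) the right side is negative for small $\delta$, so $A$ is negligible. \qed

\end{document}
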